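# When Lagrangian Dual Decision Rules Can Replace the Scenario Tree in Multistage Stochastic Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian dual decision rules (LDDRs) bound a multistage stochastic integer program without a scenario tree, but they may leave a duality gap. We determine when any method can avoid both the tree and the gap. We consider problems with bounded integer decisions, complete recourse and an arbitrary stochastic process given by a simulator, and classify them by the cost functions they may use. Every class is of one of two types. In the first, the nonanticipative Lagrangian dual is always exact, and an LDDR and an integer policy within $\varepsilon$ of each other are obtained from polynomially many scenarios, for any horizon. In the second, the dual already has a gap with two stages, and every method needs $n^{\Omega(T)}$ scenarios to reach a fixed accuracy with $n$ decisions and $T$ stages. A sampled scenario tree is then optimal up to a constant in the exponent. For such classes we introduce LDDRs on pairs of decisions. On sparse, balanced instances they use quasi-polynomially many scenarios and drive a policy with the guarantee that semidefinite programming gives for the deterministic problem.

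## 1. Introduction

In *multistage stochastic integer programming*, discrete decisions alternate with observations of a stochastic process, and each decision may use only what has been observed. The standard approach samples a scenario tree, whose size is exponential in the number of stages.

Daryalal, Bodur and Luedtke (2020) proposed a way around the tree. They relax the nonanticipativity (NA) constraints, restrict the multipliers to the span of a few basis functions, and use the result both as a bound and to drive a policy. Their experiments close part of the optimality gap. Some of the remainder is due to the basis functions, some to the policy, and some to the duality gap that integrality causes.

This leaves two questions. Is the duality gap a defect of the Lagrangian approach, or does every method that avoids the tree lose accuracy? And when a loss is unavoidable, what can dual decision rules still guarantee? We address both for problem classes defined by their cost functions.

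### 1.1. Related Literature

Three lines of work are relevant.

The first concerns *Lagrangian bounds*. Dentcheva and Römisch (2004) compare the gaps of several decompositions, and Brown et al. (2010) penalize the use of future information in dynamic programs. Cifuentes et al. (2024) strengthen Lagrangian duals by dualizing products of variables, and Zhang and Jiang (2026) use nonlinear penalties in two-stage problems. Our pairwise dual is a degree-two lifting of this kind. The difficulty here is to optimize and round it when the tree cannot be written down.

The second concerns *the number of scenarios*. The sample sizes of Shapiro and Nemirovski (2005) and Swamy and Shmoys (2012) are exponential in the horizon. Kearns et al. (2002) prove an exponential lower bound for general Markov decision processes, where decisions steer the process. Closest to our algorithms are Zhang and Jaillet (2025) and Cetin et al. (2025), who evaluate a few gradient iterations recursively, at the required histories only. The former treat convex problems. The latter also round the linear relaxations of certain packing, matching and independent set problems. We borrow their recursive evaluation.

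The third is *constraint satisfaction*. Thapper and Živný (2016) show that a class of deterministic problems is either solved by linear programming or expresses maximum cut. Raghavendra (2008) shows that, under the unique games conjecture, a basic semidefinite program (SDP) gives the best polynomial-time guarantee for each class. Our rounding adapts Raghavendra and Steurer (2009). Our lower bound combines the sum-check protocol (Lund et al. 1992), the merging of claims used by Condon et al. (1997) to prove PSPACE-hardness, and the query bound for polynomial summation of Juma et al. (2009) and Aaronson and Wigderson (2009).

### 1.2. Our Contributions

- **A classification.** A class can be solved to every fixed accuracy without exponentially many scenarios if and only if its NA dual has no gap. It is enough to test two-stage instances (Theorem 1).
- **A tight, unconditional lower bound.** A gap in one instance forces $n^{\Theta(T)}$ scenarios for the class, at an accuracy independent of $n$ and $T$. The bound allows unlimited computation, so no integer programming solver can remove it.
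- **Pairwise LDDRs.** On sparse, balanced instances, every guarantee of the basic SDP for the deterministic problem extends to any horizon and any dependence between stages, with quasi-polynomial effort (Theorem 2).

To our knowledge, these results are new.

Section 2 states the model and the theorems. Section 3 constructs the dual rules and Section 4 the policies. Section 5 proves the lower bound. The lemmas are proved in the appendices.

**Notation.** We write $[a]=\{1,\dots,a\}$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the trace, Frobenius and operator norms. The letter $C$ denotes constants that do not depend on $n$, $T$ or the process.

## 2. Problem Statement

Let $\xi=(\xi_1,\dots,\xi_T)$ be a stochastic process with $\xi_1$ deterministic. It may be continuous and arbitrarily dependent across stages. Let $\xi^t$ be its history and $\mathbb E_t$ the expectation given $\xi^t$. There are $n\ge\max\{T,2\}$ variables with values in a fixed finite set $D$ of size $d\ge2$. A *policy* chooses $x_i$ as a function of $\xi^{t(i)}$, where $t(i)$ is the stage of variable $i$.

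A problem class is given by a finite or infinite family $\mathcal F$ of functions $f:D^k\to\mathbb Q$, where $k$ may vary. Let $\Delta_i(f)$ be the largest change in $f$ caused by changing its $i$th argument. We normalize so that $|f|\le1$ and $\sum_i\Delta_i(f)\le1$; for a finite family this is a rescaling.

A *block* $\varphi(x)$ is obtained by substituting variables, possibly repeated, into a member of $\mathcal F$. It satisfies the same normalization. Its *scope* $S(\varphi)$ is the set of variables substituted.

**Assumption 1.** The cost in scenario $\xi$ is a known finite sum
$$F(x,\xi)=\sum_\varphi w_\varphi(\xi)\,\varphi(x),\qquad w_\varphi\ge0,\quad \sum_\varphi w_\varphi\le1 .$$

**Assumption 2.** The process is accessible only through a simulator. A *call* takes a history $\xi^t$ with $t<T$ and a seed, both chosen freely, and returns a scenario extending $\xi^t$. A uniformly random seed gives the conditional distribution.

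The problem is
$$\nu=\inf_{x\text{ a policy}}\mathbb E\,F(x(\xi),\xi).$$

A block may be a stage cost, the penalty for violating a constraint, or the value of a small mixed-integer recourse problem. Earlier decisions reach later blocks through state equations that copy them. Thus the model has complete recourse and no continuous state variables.

Let $q$ be the size of the largest scope in the instance. The *load* of variable $i$ is $\sum_{\varphi:\,i\in S(\varphi)}w_\varphi(\xi)$. An instance is *$B$-balanced*, for $B\geq 1$, if all loads are at most $B/n$ in every scenario. This holds with constant $B$ when each variable occurs in a bounded number of blocks of weight $O(1/n)$.

Our procedures are randomized, and $\mathbb E$ includes their seeds. To *estimate* $\nu$ means to do so with probability at least $2/3$. Minimizers and multipliers are selected measurably, for example by least norm.

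### 2.1. Nonanticipative Lagrangian Dual

Encode $x_i$ by its indicator vector and relax the NA constraints with integrable multipliers $\gamma_i(\xi)\in\mathbb R^D$. As in Daryalal et al. (2020), this gives
$$\mathfrak L^{\rm NA}(\gamma)=\mathbb E\min_{y\in D^n}\Big\{F(y,\xi)+\sum_i\big(\gamma_i-\mathbb E_{t(i)}\gamma_i\big)(y_i)\Big\}.$$
The penalty has mean zero under any policy, so $\nu^{\rm NA}:=\sup_\gamma\mathfrak L^{\rm NA}(\gamma)\le\nu$.

### 2.2. Pairwise Lagrangian Dual

Let $N=nd+1$. Index coordinates by $0$, which has stage 1, and by the pairs $(i,a)\in[n]\times D$, which have stage $t(i)$. Define the unit vector
$$\psi(y)=2^{-1/2}\big(1,\ (n^{-1/2}\mathbf 1[y_i=a])_{i,a}\big).$$
For a bounded symmetric matrix function $A(\xi)$, set
$$(\mathcal PA)_{uv}=\mathbb E_{\max\{t(u),t(v)\}}A_{uv}.$$
The operator $\mathcal P$ is an orthogonal projection for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. It fixes $\psi(x)\psi(x)^\top$ for every policy $x$. Hence
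$$\mathfrak L^{\rm PW}(\Gamma):=\mathbb E\min_{y\in D^n}\big\{F(y,\xi)+\psi(y)^\top(\Gamma-\mathcal P\Gamma)\psi(y)\big\}\le\nu .$$
The subproblem is still one deterministic integer program per scenario.

The *basic SDP* of a deterministic cost $\sum w_\varphi\varphi$ chooses a unit vector $b_0$ and, for each $i$, mutually orthogonal vectors $(b_{ia})_{a\in D}$ with sum $b_0$. For each block of positive weight it also chooses a distribution $\mu_\varphi$ on $D^{S(\varphi)}$ with
$$\langle b_{ia},b_{ja'}\rangle=\mu_\varphi(y_i=a,\ y_j=a'),\qquad i,j\in S(\varphi).$$
It minimizes $\sum w_\varphi\mathbb E_{\mu_\varphi}\varphi$.

We say that $\mathcal F$ has *guarantee* $(\alpha,\beta)$, with $\alpha>0$ and $\beta\ge0$, if $\mathrm{opt}\le\alpha\cdot\mathrm{sdp}+\beta$ on all its deterministic instances. For example, maximum cut, written with nonpositive costs, has guarantee $(0.878,0)$ (Goemans and Williamson 1995).

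### 2.3. Main Theorems

**Theorem 1.** *For every family $\mathcal F$, exactly one of the following holds.*

**(A)** *Every instance has $\nu^{\rm NA}=\nu$. For each $\varepsilon\in(0,1)$ there are a randomized dual rule $\gamma$ and a randomized policy $x$ with*
$$\mathbb E F(x,\xi)\le\mathbb E\,\mathfrak L^{\rm NA}(\gamma)+\varepsilon .$$
*Computing one decision, or estimating $\nu$ within $\varepsilon$, takes $n(q+1)^{O(\varepsilon^{-2}\log d)}$ calls. For finite $\mathcal F$ and fixed $\varepsilon$ this is $O(n)$, whatever the horizon.*

**(B)** *Some two-stage instance has $\nu^{\rm NA}<\nu$. There are constants $\varepsilon_0,c,C,B>0$, depending only on $\mathcal F$, such that the following holds for all $T\ge C$ and $n\ge T^C$. Every method that estimates $\nu$ within $\varepsilon_0$ on the $B$-balanced instances of this size needs at least $n^{cT}$ calls in the worst case. So does every method that implements a policy of expected cost at most $\nu+\varepsilon_0$ on them.*

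The exponent in (B) is tight up to a constant. In a sampled tree with $S$ children per node, Hoeffding's inequality bounds the expected uniform error added to the cost-to-go at each stage by $\sqrt{2\ln(2d^n)/S}$. Thus $S=O(nT^2/\varepsilon^2)$ suffices, for a total of $n^{O(T)}$ calls.

Submodular families are of type (A). They include convex functions of $x_i-x_j$ together with arbitrary single-variable costs. Linear costs together with the conflict penalty $(x_i+x_j-1)^+$ on binary variables are of type (B).

**Theorem 2.** *Let $\mathcal F$ be finite with guarantee $(\alpha,\beta)$, and fix $B\ge1$ and $\varepsilon\in(0,1)$. For every $B$-balanced instance there are a randomized dual rule $\Gamma$ and a randomized policy $x$ with*
$$\mathbb EF(x,\xi)\le\alpha\,\mathbb E\,\mathfrak L^{\rm PW}(\Gamma)+\beta+\varepsilon\le\alpha\nu+\beta+\varepsilon .$$
*Evaluating $\Gamma$ at a scenario, or running the policy through all stages, takes $\exp(O(\log^{12}n))$ calls, and as many matrix operations and convex programs of size polynomial in $n$.*

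The NA dual cannot give such a result. For maximum cut, an optimal solution mixed equally with its complement has constant marginals, so $\nu^{\rm NA}$ equals the perfect information bound.

## 3. Lagrangian Dual Decision Rules without a Scenario Tree

Each of our rules is an average of $K$ basis functions, generated one after another from the instance. Every sampling step has its own independent list of seeds, and that list is reused at all histories. Once the seeds are drawn, each iterate is therefore a well-defined function of the scenario. It is evaluated recursively, and only where it is needed.

### 3.1. Restricted Nonanticipative Lagrangian Dual

For distributions $p=(p_i)$ on $D$, let $\hat\varphi(p)$ be the least value of $\mathbb E_\mu\varphi$ over distributions $\mu$ with marginals $p_i$. The function $F^{\rm LP}(p,\xi)=\sum w_\varphi(\xi)\hat\varphi(p)$ is convex in $p$.

**Lemma 1.** *There are $\lambda_i=\lambda_i(\varphi,p)\in[0,\Delta_i(\varphi)]^D$, depending only on $\varphi$ and $(p_j)_{j\in S(\varphi)}$, such that*
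$$\hat\varphi(p)=\min_y\Big\{\varphi(y)-\sum_i\lambda_i(y_i)\Big\}+\sum_i\langle\lambda_i,p_i\rangle .$$

Start with $p^1_i$ uniform. At iteration $k\in[K]$, for variable $i$ and history $\xi^{t(i)}$, make up to $n$ independent trials:

1. Draw a continuation $\xi'$ of the history.
2. Draw a block $\varphi$ with probability $w_\varphi(\xi')$. With the remaining probability the trial fails.
3. Accept with probability $\Delta_i(\varphi)$.

At the first acceptance, set $\ell_i^k=\lambda_i(\varphi,p^k(\xi'))/\Delta_i(\varphi)\in[0,1]^D$. If there is none, set $\ell^k_i=0$. Then update
$$p_i^{k+1}(a)\propto p_i^k(a)\exp\big(-\sqrt{8\ln d/K}\;\ell_i^k(a)\big).$$
The basis functions, the dual rule and the fractional policy are
$$\Lambda_i^k(\xi)=\sum_\varphi w_\varphi(\xi)\lambda_i(\varphi,p^k(\xi)),\qquad \gamma=-\frac1K\sum_k\Lambda^k,\qquad \bar p=\frac1K\sum_kp^k .$$

**Proposition 1.** *The vector $\bar p_i$ is computed from $\xi^{t(i)}$ with at most $n(q+1)^K$ calls, and*
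$$\mathbb E F^{\rm LP}(\bar p,\xi)\le\mathbb E\,\mathfrak L^{\rm NA}(\gamma)+\sqrt{8\ln d/K}.$$

*Proof.* Suppose $c_k$ calls suffice to compute $\ell^1_i,\dots,\ell^k_i$ at one history. Iteration $k$ makes at most $n$ trials and evaluates $p^k$ at no more than $q$ variables. So we may take $c_k=(q+1)c_{k-1}+n$, which gives the count.

Fix $i$ and a history. Put $G_i^k=\mathbb E_{t(i)}\Lambda^k_i$, with the seeds held fixed. A trial is accepted with probability $m_i=\mathbb E_{t(i)}\sum_\varphi w_\varphi\Delta_i(\varphi)$. Let $\tilde\ell^k_i$ be the mean of $\ell_i^k$ given the earlier seeds. Then $G_i^k=\sigma_i\tilde\ell_i^k$, where
$$\sigma_i=\frac{m_i}{1-(1-m_i)^n}\le m_i+\frac1n ,$$
and $\sigma_i=0$ if $m_i=0$. The factor $\sigma_i$ depends on neither $k$ nor the seeds, and $\sum_i\mathbb E\sigma_i\le2$.

The exponential weights bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) is
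$$\sum_k\langle\ell^k_i,p^k_i\rangle\le\min_a\sum_k\ell^k_i(a)+\sqrt{(K/2)\ln d}.$$
Hoeffding's lemma for martingale differences gives $\mathbb E\max_a\sum_k(\ell_i^k-\tilde\ell_i^k)(a)\le\sqrt{(K/2)\ln d}$. Combine the two, multiply by $\sigma_i/K$, average over histories and sum over $i$:
$$\sum_i\mathbb E\Big[\frac1K\sum_k\langle G_i^k,p_i^k\rangle-\min_a\frac1K\sum_kG^k_i(a)\Big]\le\sqrt{8\ln d/K}.\tag{1}$$

Now minimize separately over each iteration, each block and each conditional expectation in $\mathfrak L^{\rm NA}(\gamma)$. Lemma 1 gives
$$\mathbb E\,\mathfrak L^{\rm NA}(\gamma)\ge\frac1K\sum_k\mathbb E\Big[F^{\rm LP}(p^k,\xi)-\sum_i\langle\Lambda_i^k,p_i^k\rangle\Big]+\sum_i\mathbb E\min_a\frac1K\sum_kG_i^k(a).$$
Since $p_i^k$ is nonanticipative, $\mathbb E\langle\Lambda^k_i,p^k_i\rangle=\mathbb E\langle G^k_i,p^k_i\rangle$. Inequality (1) and convexity finish the proof. ∎

The bound can itself be evaluated by simulation. Replace each $\mathbb E_{t(i)}\gamma_i$ by an average over $S$ continuations. By Jensen's inequality the expected result is still a lower bound. It decreases by at most $\sqrt{nd/S}$, because $\sum_i\max_a\gamma_i(a)^2\le1$.

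### 3.2. Restricted Pairwise Lagrangian Dual

Associate with SDP vectors $b$ the Gram matrix $X$ of the scaled vectors
$$v_0=2^{-1/2}b_0,\qquad v_{ia}=(2n)^{-1/2}b_{ia}.\tag{2}$$
Let $\Phi(X,\xi)$ be the least objective value of the basic SDP of scenario $\xi$ with this Gram matrix, or $+\infty$ if there is no such solution. The function $\Phi(\cdot,\xi)$ is closed and convex. On its domain, $X\succeq0$, $\operatorname{tr}X=1$ and $|\Phi|\le1$. Also $\Phi(\psi(y)\psi(y)^\top,\xi)\le F(y,\xi)$.

The number of iterations will be small because of the following estimate.

**Lemma 2.** *If $A(\xi)$ is symmetric and $\|A(\xi)\|_\infty\le1$, then $\mathbb E\|\mathcal PA\|_\infty^2\le C\log^4N$.*

Let $\hat{\mathcal P}$ replace each conditional expectation in $\mathcal P$ by an average over $S$ continuations of the relevant history. Each occurrence of $\hat{\mathcal P}$ has its own seeds. It is unbiased, and summing the variances of the entries gives
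$$\mathbb E\|\hat{\mathcal P}A-\mathcal PA\|_2^2\le\mathbb E\|A\|_2^2/S.\tag{3}$$

We use a version of matrix exponential weights (see Arora and Kale 2016). For $M\ge1$ and $k\in[K]$, define in every scenario
$$X_k=\arg\min_X\Big\{k\,\Phi(X,\xi)+\Big\langle\sum_{j<k}G_j,X\Big\rangle+\frac1\eta\operatorname{tr}(X\ln X)\Big\},\tag{4}$$
$$\Gamma_k=M\operatorname{sign}(X_k-\hat{\mathcal P}X_k),\qquad G_k=\Gamma_k-\hat{\mathcal P}\Gamma_k .$$
Here the sign is applied to eigenvalues. Let $\bar X$ and $\Gamma$ be the averages of the $X_k$ and the $\Gamma_k$, and let $Z=\hat{\mathcal P}\bar X$. The entry $Z_{uv}$ lies in $[-1,1]$ and is known at stage $\max\{t(u),t(v)\}$.

**Proposition 2.** *For suitable $\eta$, $S=O(M^2N/\varepsilon^2)$ and $K=O(M^2\varepsilon^{-2}\log^5N)$,*
$$\mathbb E\big[\Phi(\bar X,\xi)+M\|\bar X-Z\|_1\big]\le\mathbb E\,\mathfrak L^{\rm PW}(\Gamma)+\varepsilon .$$
*Evaluating $\Gamma$ or $Z$ takes $(TS)^{O(K)}$ calls and solutions of (4).*

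*Proof.* Each use of $\hat{\mathcal P}$ evaluates its argument at no more than $TS$ scenarios, and these uses are nested to depth at most $2K+1$. This gives the count.

Fix the scenario and the seeds, and let $h_k$ be the objective in (4). On positive semidefinite matrices of trace one, $\operatorname{tr}(X\ln X)$ lies in $[-\ln N,0]$. It is 1-strongly convex in $\|\cdot\|_1$ by the matrix Pinsker inequality. Since $h_{k+1}=h_k+\Phi+\langle G_k,\cdot\rangle$,
$$h_{k+1}(X_{k+1})\ge h_k(X_k)+\Phi(X_{k+1})+\langle G_k,X_k\rangle-\tfrac\eta2\|G_k\|_\infty^2 .$$
Sum over $k\le K$, and compare the minimizer of $h_{K+1}$ with $\psi(y)\psi(y)^\top$. For every $y$,
$$\sum_k\big[\Phi(X_k)+\langle G_k,X_k\rangle\big]\le KF(y,\xi)+\sum_k\psi(y)^\top G_k\psi(y)+2+\frac{\ln N}\eta+\frac\eta2\sum_k\|G_k\|_\infty^2.\tag{5}$$

We estimate three terms, taking $S\ge N$.

- Unbiasedness, self-adjointness of $\mathcal P$ and (3) give
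$$\mathbb E\langle G_k,X_k\rangle=\mathbb E\langle\Gamma_k,X_k-\mathcal PX_k\rangle\ge M\,\mathbb E\|X_k-\mathcal PX_k\|_1-2M\sqrt{N/S}.$$
- By (3), $\mathbb E\|G_k-(\Gamma_k-\mathcal P\Gamma_k)\|_\infty\le M\sqrt{N/S}$.
- By Lemma 2 and (3), $\mathbb E\|G_k\|_\infty^2\le CM^2\log^4N$.

Minimize (5) over $y$, take expectations and divide by $K$. Use convexity and $\mathbb E\|Z-\mathcal P\bar X\|_1\le\sqrt{N/S}$. The claimed inequality follows with error
$$4M\sqrt{N/S}+\frac2K+\frac{\ln N}{\eta K}+C\eta M^2\log^4N .$$
Optimizing $\eta$ gives the stated parameters. ∎

## 4. Primal Policies

### 4.1. Nonanticipative Dual Driven Policy

A *symmetric fractional polymorphism* of order $m$ is a distribution on symmetric maps $g:D^m\to D$ such that, with $g$ applied coordinatewise,
$$\mathbb E_g f\big(g(y^1,\dots,y^m)\big)\le\frac1m\sum_{s}f(y^s)\qquad\text{for all }f\in\mathcal F\text{ and all }y^1,\dots,y^m.\tag{6}$$

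We need three more definitions. A map $D\to D$ is *improving* if, applied coordinatewise, it preserves optimality in every deterministic instance with rational weights. A family is a *core* if its improving maps are all bijections. A function is *expressible* if, up to an additive constant, it is the minimum over auxiliary variables of a nonnegative rational combination of blocks, in which some arguments may be fixed to constants.

**Fact 1** (Thapper and Živný 2016, Lemma 5 and Theorem 6; Kolmogorov et al. 2015, Theorem 5; arXiv numbering). *A finite family satisfies one of the following.*

1. *It has symmetric fractional polymorphisms of every order $m\ge2$.*
2. *Its restriction to the image of some improving map is a core that expresses a function of two variables whose minimizers are exactly $(a,b)$ and $(b,a)$, for some $a\ne b$.*

If some finite subfamily of $\mathcal F$ satisfies the second alternative, Section 5 proves (B). Otherwise $\mathcal F$ itself has symmetric fractional polymorphisms of every order, since (6) consists of closed conditions on a compact simplex. We now prove (A) in that case.

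*Proof of Theorem 1(A).* Take $K=\lceil32\varepsilon^{-2}\ln d\rceil$ and $m=\lceil16d/\varepsilon^2\rceil$. Before stage 1, draw $g$ as in (6). At stage $t(i)$, compute $\bar p_i$ and choose a multiset of $m$ values whose empirical distribution is within $d/m$ of $\bar p_i$ in total variation. Let $x_i$ be the value of $g$ on this multiset.

Fix the seeds, a scenario and a block $\varphi$. Draw $y^1,\dots,y^m$ independently from a distribution attaining $\hat\varphi(\bar p)$. To turn $(y_i^1,\dots,y_i^m)$ into the chosen multiset, it suffices to change an expected fraction $\frac12\sqrt{d/m}+d/m\le\varepsilon/2$ of its entries. Doing this for all $i$ raises the expected average of $\varphi$ by at most $\sum_i\Delta_i(\varphi)\,\varepsilon/2\le\varepsilon/2$.

By symmetry, $g$ maps the modified vectors to $x$ on $S(\varphi)$. So (6) gives $\mathbb E_g\varphi(x)\le\hat\varphi(\bar p)+\varepsilon/2$. With Proposition 1,
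$$\nu\le\mathbb EF(x,\xi)\le\mathbb E\,\mathfrak L^{\rm NA}(\gamma)+\varepsilon\le\nu^{\rm NA}+\varepsilon .$$
As $\varepsilon$ is arbitrary, $\nu^{\rm NA}=\nu$.

To estimate $\nu$, draw a scenario and one block, and compute the at most $q$ decisions in its scope. This gives an unbiased estimate of $\mathbb EF(x,\xi)$ in $[-1,1]$. Average $O(\varepsilon^{-2})$ independent repetitions and rescale $\varepsilon$. ∎

### 4.2. Pairwise Dual Driven Policy

The matrix $\bar X$ is positive semidefinite but uses the future. The matrix $Z$ is nonanticipative but need not be positive semidefinite, and projecting it onto the semidefinite cone would again use the future. The next lemma repairs $Z$ as it is revealed. Write $Z_{[t]}$ for its principal submatrix on the coordinates of stage at most $t$.

**Lemma 3.** *Let $Z$ be symmetric with entries in $[-1,1]$, and let $\tau\in(0,1)$. One can compute vectors $v_u$, each from $Z_{[t(u)]}$ alone, with the following property. For every $X\succeq0$ of trace one, there are vectors $v^*_u$ in the same space with Gram matrix $X$ and*
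$$\sum_u\|v_u-v_u^*\|^2\le C\log^2N\,\Big(\|X-Z\|_1\ln\frac{2N}\tau+N\tau\Big).$$

We also need a rounding rule that does not know the future costs and tolerates perturbed vectors.

**Lemma 4.** *Let $\mathcal F$ be finite with guarantee $(\alpha,\beta)$, and let $\varepsilon>0$. There are a constant $C_1$ and a rule that computes $x_i$ from $b_0$, $(b_{ia})_a$ and random numbers drawn in advance, with the following property in every dimension. If $(b^*,\mu)$ is SDP-feasible for a block $\varphi$ and $b$ is arbitrary, then*
$$\mathbb E\varphi(x)\le\alpha\mathbb E_\mu\varphi+\beta+\varepsilon+C_1e_\varphi,\qquad e_\varphi^2=\|b_0-b_0^*\|^2+\sum_{i\in S(\varphi),\,a}\|b_{ia}-b^*_{ia}\|^2 .$$

*Proof of Theorem 2.* At stage $t$, compute $Z_{[t]}$. Obtain the new vectors $v_u$ from Lemma 3 with $\tau=1/(NM)$, rescale them by (2), and round them by Lemma 4. This is a policy.

Since $\Phi\ge-1$ and $\mathfrak L^{\rm PW}\le1$, Proposition 2 gives $\mathbb E\|\bar X-Z\|_1\le3/M$. In each scenario apply Lemma 3 with $X=\bar X$. By balance,
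$$\mathbb E\sum_\varphi w_\varphi e_\varphi^2\le2B\,\mathbb E\sum_u\|v_u-v_u^*\|^2\le\frac{CB\log^2N\,\log(NM)}M .$$
Take $M=C_2\log^3N$, with $C_2$ large enough that the right side is at most $(\varepsilon/C_1)^2$ for all $N$.

Sum Lemma 4 over the blocks, using the distributions that attain $\Phi(\bar X,\xi)$. The Cauchy–Schwarz inequality and Proposition 2 give
$$\mathbb EF(x,\xi)\le\alpha\,\mathbb E\Phi(\bar X,\xi)+\beta+2\varepsilon\le\alpha\,\mathbb E\,\mathfrak L^{\rm PW}(\Gamma)+\beta+(\alpha+2)\varepsilon .$$
Rescale $\varepsilon$. Finally, $K=O(\log^{11}n)$ and $\log(TS)=O(\log n)$, which gives the count. ∎

## 5. Lower Bound on the Number of Scenarios

We first construct hard *Boolean instances*, whose blocks are arbitrary $\{0,1\}$-valued functions of at most $q_0$ bits. We then transfer them to $\mathcal F$. Distances between bit strings are relative Hamming distances.

**Fact 2** (proofs of proximity; Ben-Sasson et al. 2006, Dinur and Reingold 2006). *There are constants $q_0$ and $\rho_0>0$ with the following property. Every Boolean circuit with input $u'$ has a list of tests, of length polynomial in its size, each reading at most $q_0$ bits of $u'$ and of an auxiliary string $\pi$. If $u'$ is accepted, some $\pi$ passes all tests. If $u'$ is at distance at least $1/32$ from every accepted input, every $\pi$ fails at least a fraction $\rho_0$ of them.*

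### 5.1. Boolean Instances

The decision maker will try to prove that a hidden polynomial sums to zero. An ordinary sum-check proof can be falsified in a single stage, which would change the cost by only $O(1/T)$. We therefore make every stage answer for the claims of all earlier stages.

**Parameters.** Let $R=T-1$ and $L=\lfloor(T-3)/2\rfloor$, so that $R\ge2L+2$. Let $h\ge T$ be an integer and put $e=2LRh^2$. Take a field $\mathbb F$ of characteristic two with $2RLe\le|\mathbb F|<4RLe$. Fix $H\subset\mathbb F$ of size $h$, and distinct elements $\tau_{sw}\in\mathbb F$ for $s\in[R]$ and $w\in H$.

The hidden object is a polynomial $P$ in $L$ variables, of degree at most $2h-2$ in each. Put
$$P_\ell(z)=\sum_{w\in H^{L-\ell}}P(z,w),\qquad z\in\mathbb F^\ell .$$
Thus $P_L=P$, and $P_0$ is the total sum.

**The process.** After stage $t\le R$, an independent uniform $r_t\in\mathbb F$ is observed. Define points $z_{\ell t}\in\mathbb F^\ell$ recursively in $t$, with $z_{0t}$ empty. For $\ell\in[L]$, let $\zeta_{\ell t}:\mathbb F\to\mathbb F^\ell$ be the polynomial curve of least degree with
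$$\zeta_{\ell t}(\tau_{sw})=(z_{\ell-1,s},w)\qquad(s<t,\ w\in H),$$
where $\zeta_{\ell1}=0$. Set $z_{\ell t}=\zeta_{\ell t}(r_t)$. The curve $\zeta_{\ell t}$ is known at stage $t$, and $P_\ell\circ\zeta_{\ell t}$ has degree at most $e$.

The last observation also contains the $R$ values $P(z_{Lt})$. Nothing else depends on $P$.

**Messages.** A message for stage $t$ is a tuple $(Q_{1t},\dots,Q_{Lt})$ of univariate polynomials of degree at most $e$. Its *claims* are $c_{0t}=0$ and $c_{\ell t}=Q_{\ell t}(r_t)$. A claim is *true* if $c_{\ell t}=P_\ell(z_{\ell t})$. A sequence of $R$ messages is *valid* if
$$\sum_{w\in H}Q_{\ell t}(\tau_{sw})=c_{\ell-1,s}\quad(\ell\in[L],\ s<t),\qquad c_{Lt}=P(z_{Lt})\quad(t\in[R]).\tag{7}$$

Encode messages by a binary linear code of constant rate and distance at least $1/4$, which exists by the Gilbert–Varshamov bound. For each scenario, a circuit of size polynomial in $h$ accepts exactly the concatenated encodings of the valid sequences.

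**Decisions and cost.** At stage $t\le R$, choose a string $u_t$ of the length of a codeword, and let $u=(u_1,\dots,u_R)$. At stage $T$, choose strings $u'$ and $\pi$. The cost is
$$\tfrac12\operatorname{dist}(u,u')+\tfrac12\big(\text{fraction of the tests of Fact 2 that }(u',\pi)\text{ fails}\big).$$
Call this instance $J_P$. It has $h^{O(1)}$ variables and blocks per scenario. The bits of $u$ have equal deterministic loads, summing to $1/2$. Put $c_0=\min\{1/64,\rho_0/2\}$.

**Proposition 3.** *If $P_0=0$, then $\nu(J_P)=0$. Otherwise $\nu(J_P)\ge c_0/2$.*

*Proof.* If $P_0=0$, the messages $Q_{\ell t}=P_\ell\circ\zeta_{\ell t}$ are nonanticipative and valid. Encode them, take $u'=u$, and choose $\pi$ by Fact 2.

Now let $P_0\ne0$ and fix a policy. Decode each $u_t$ to a nearest codeword, obtaining polynomials $\tilde Q_{\ell t}$. Call a scenario *lucky* if some $\tilde Q_{\ell t}$ differs from $P_\ell\circ\zeta_{\ell t}$ but agrees with it at $r_t$. Both polynomials are fixed before $r_t$ is drawn. So a scenario is lucky with probability at most $RLe/|\mathbb F|\le1/2$.

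Consider a scenario that is not lucky. Suppose that $u$ is within $1/16$ of the encoding of a valid sequence $Q$. Then at least $R/2\ge L+1$ of the strings $u_t$ are at distance less than $1/8$ from their counterparts. Hence $Q_{\cdot t}=\tilde Q_{\cdot t}$ at some stages $t_0<\dots<t_L$.

The claim $c_{0t_0}$ is false. Suppose that $c_{\ell-1,t_{\ell-1}}$ is false. Since
$$\sum_{w\in H}P_\ell\big(\zeta_{\ell t}(\tau_{sw})\big)=P_{\ell-1}(z_{\ell-1,s})\qquad(s<t),$$
condition (7) forces $Q_{\ell t_\ell}\ne P_\ell\circ\zeta_{\ell t_\ell}$. As the scenario is not lucky, $c_{\ell t_\ell}$ is false. By induction $c_{Lt_L}$ is false, which contradicts (7).

Thus $u$ is more than $1/16$ from every accepted input. Either $\operatorname{dist}(u,u')\ge1/32$, or $u'$ is at least $1/32$ from every accepted input. In both cases the cost is at least $c_0$. ∎

**Proposition 4.** *Draw $P$ uniformly subject to $P_0=\theta$. The observations of a method that makes fewer than $h^L/R$ calls have the same distribution for $\theta=0$ and $\theta=1$.*

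*Proof.* Fix the random choices of the method. Its calls reveal only the values of $P$ on an adaptively chosen set $A$ of fewer than $h^L$ points.

Polynomials of degree less than $h$ in each variable form a space of dimension $h^L$. So some nonzero member $g$ vanishes on $A$, and $g(w)\ne0$ for some $w\in H^L$. Multiply $g/g(w)$ by the Lagrange polynomial that is one at $w$ and zero elsewhere on $H^L$. The product has degree at most $2h-2$ in each variable, vanishes on $A$ and has total sum one.

Adding this product is a bijection between the polynomials of sum zero and those of sum one that are consistent with a given sequence of observations. The two distributions therefore coincide. ∎

### 5.2. Transfer to a Given Class

**Lemma 5.** *Suppose that a finite subfamily of $\mathcal F$ satisfies the second alternative of Fact 1. Then some two-stage instance has $\nu^{\rm NA}<\nu$. Moreover, there are constants $\kappa,C,B>0$ with the following property.*

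*Let $J$ be a Boolean instance with finitely many scenarios, rational data, and at most $m$ variables and $m$ blocks per scenario. Suppose that the variables before the last stage have deterministic loads of total at most one. Then for every $n\ge Cm$ there is a $B$-balanced $\mathcal F$-instance $I$ with $n$ variables and the same process, such that*
$$\nu(I)=\kappa\,\nu(J)+\mathbb E\,b(\xi),\qquad|b|\le C.$$
*In each scenario, the cost function of $I$ and the number $b(\xi)$ are determined by the cost function of $J$.*

*Proof of Theorem 1(B).* Lemma 5 gives the two-stage gap, so (A) and (B) exclude each other.

Choose a constant $C_3$ such that Lemma 5 applies to $J_P$ whenever $n\ge h^{C_3}$. For $n\ge T^{C_3}$, take $h=\lfloor n^{1/C_3}\rfloor$, and let $I_P$ be the resulting instance. By Proposition 3, the quantity $\nu(I_P)-\mathbb Eb$ is zero if $P_0=0$ and at least $\kappa c_0/2$ if $P_0=1$. Put $\varepsilon_0=\kappa c_0/20$.

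A constant number of calls estimates $\mathbb Eb$ within $\varepsilon_0$ with probability $0.9$. An estimate of $\nu(I_P)$ within $2\varepsilon_0$ then identifies $P_0$ with probability greater than $1/2$ in both cases. By Proposition 4, this requires $h^L/R-O(1)$ calls.

A constant number of simulated runs of an $\varepsilon_0$-optimal policy also gives such an estimate. So either task needs $\Omega(h^{L-1})$ calls, which is at least $n^{cT}$ for a suitable $c>0$ and all large $T$. ∎

## 6. Conclusion

For classes defined by their cost functions, the NA dual decides whether a scenario tree is needed. If any method solves a class to every fixed accuracy without exponentially many scenarios, then LDDRs and a dual driven policy do so. For the other finite classes, pairwise LDDRs recover the deterministic SDP guarantee on balanced instances.

These are worst-case statements with large constants. A particular model in a hard class may be easy because of the way its blocks are arranged. It remains open whether Theorem 2 holds with polynomial effort or without balance, and how the classification extends to continuous state variables and hard constraints.

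## References

- Aaronson S, Wigderson A (2009) Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory* 1.
- Arora S, Kale S (2016) A combinatorial, primal-dual approach to semidefinite programs. *J. ACM* 63.
- Ben-Sasson E, Goldreich O, Harsha P, Sudan M, Vadhan S (2006) Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* 36.
- Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58.
- Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games*. Cambridge University Press.
- Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
- Cifuentes D, Dey SS, Xu J (2024) Lagrangian dual with zero duality gap that admits decomposition. arXiv:2411.12085.
- Condon A, Feigenbaum J, Lund C, Shor P (1997) Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26.
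- Daryalal M, Bodur M, Luedtke JR (2020) Lagrangian dual decision rules for multistage stochastic mixed-integer programming. arXiv:2001.00761.
- Dentcheva D, Römisch W (2004) Duality gaps in nonconvex stochastic optimization. *Math. Program.* 101.
- Dinur I, Reingold O (2006) Assignment testers: Towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.* 36.
- Goemans MX, Williamson DP (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42.
- Huber A, Krokhin A, Powell R (2014) Skew bisubmodularity and valued CSPs. *SIAM J. Comput.* 43.
- Juma A, Kabanets V, Rackoff C, Shpilka A (2009) The black-box query complexity of polynomial summation. *Comput. Complexity* 18.
- Junge M, Xu Q (2005) On the best constants in some non-commutative martingale inequalities. arXiv:math/0505309.
- Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49.
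- Kolmogorov V, Thapper J, Živný S (2015) The power of linear programming for general-valued CSPs. *SIAM J. Comput.* 44. arXiv:1311.4219.
- Lund C, Fortnow L, Karloff H, Nisan N (1992) Algebraic methods for interactive proof systems. *J. ACM* 39.
- Raghavendra P (2008) Optimal algorithms and inapproximability results for every CSP? *Proc. STOC*.
- Raghavendra P, Steurer D (2009) How to round any CSP. *Proc. FOCS*.
- Shapiro A, Nemirovski A (2005) On complexity of stochastic programming problems. In *Continuous Optimization*. Springer.
- Swamy C, Shmoys DB (2012) Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.* 41.
- Thapper J, Živný S (2016) The complexity of finite-valued CSPs. *J. ACM* 63. arXiv:1210.2987.
- Trevisan L (2001) Non-approximability results for optimization problems on bounded degree instances. *Proc. STOC*.
- Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
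- Zhang P, Jiang R (2026) Generalized dual decomposition. arXiv:2605.14273.

## Appendix A. Proof of Lemma 1

By linear programming duality, $\hat\varphi(p)$ is the maximum of $\sum_{i\in S(\varphi)}\langle\lambda_i,p_i\rangle$ subject to $\sum_i\lambda_i(y_i)\le\varphi(y)$ for all $y$. Take an optimal $\lambda$. For each $i\in S(\varphi)$ in turn, replace $\lambda_i(a)$ by
$$\min_{y:\,y_i=a}\Big\{\varphi(y)-\sum_{j\ne i}\lambda_j(y_j)\Big\}.$$
This preserves feasibility and decreases no entry, so it preserves optimality. The new $\lambda_i$ has oscillation at most $\Delta_i(\varphi)$.

At the end, $\min_y\{\varphi(y)-\sum_i\lambda_i(y_i)\}=0$, so the identity holds. It is unaffected by shifting each $\lambda_i$ to have minimum zero. Outside the scope set $\lambda_i=0$. ∎

## Appendix B. Proof of Lemma 2

We use the noncommutative Stein inequality of Pisier and Xu, with the constant due to Randrianantoanina (see Junge and Xu 2005, Theorems 3 and 6). For random matrices $A_t$ and $p\ge2$,
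$$\Big\|\Big(\sum_t(\mathbb E_tA_t)^\top\mathbb E_tA_t\Big)^{1/2}\Big\|_{L_p}\le Cp\,\Big\|\Big(\sum_tA_t^\top A_t\Big)^{1/2}\Big\|_{L_p},$$
where $\|Y\|_{L_p}^p=\mathbb E\operatorname{tr}(Y^\top Y)^{p/2}$ and $C$ is absolute.

Let $\Pi_t$ project onto the coordinates of stage $t$. Put $A_t=\Pi_tA$ and $Y=\sum_t\Pi_t\mathbb E_tA$. The two sums above are $Y^\top Y$ and $A^2$, so $\|Y\|_{L_p}\le CpN^{1/p}$. Taking $p=2+\ln N$ gives $\mathbb E\|Y\|_\infty^2\le C\log^2N$.

The matrix $\mathcal PA$ agrees with $Y$ where $t(u)\ge t(v)$, and with $Y^\top$ elsewhere. Bisect the stages repeatedly. Each of these two triangular parts is then a sum of at most $1+\lceil\log_2T\rceil$ matrices, each made of submatrices of $Y$ or $Y^\top$ with disjoint rows and columns. Every such matrix has norm at most $\|Y\|_\infty$. Since $T\le N$, the lemma follows. ∎

## Appendix C. Proof of Lemma 3

Let $\mathcal D(A\|A')=\operatorname{tr}(A\ln A-A\ln A'-A+A')$. Expand in the eigenbases of $A$ and $A'$, and use $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$. This gives
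$$\mathcal D(A\|A')\ge\|A^{1/2}-A'^{1/2}\|_2^2 .$$

**Corrections that move slowly.** Put $O_0=\tau I$. Let $O_t$ minimize $\mathcal D(O\|\tau I)$ over
$$\mathcal K_t=\{O\succeq0:(Z+O)_{[t]}\succeq0\},$$
and let $\delta_t$ be the minimum, with $\delta_0=0$. The convex set $\mathcal K_t$ is known at stage $t$ and shrinks as $t$ grows.

The matrix $O_t$ is positive definite, since otherwise adding a small multiple of $I$ would improve it. For $s<t$, first-order optimality of $O_s$ gives $\mathcal D(O_t\|O_s)\le\delta_t-\delta_s$. With $W_t=O_t^{1/2}$,
$$\|W_t-W_s\|_2^2\le\delta_t-\delta_s.\tag{8}$$
The positive part $(X-Z)_+$ lies in $\mathcal K_T$ and has operator norm at most $2N$. Therefore
$$\delta_T\le\|X-Z\|_1\ln(2N/\tau)+N\tau.\tag{9}$$

**Corrections that increase.** We use the dyadic device of Rademacher and Menshov. Let $t^-$ be $t$ minus the largest power of two dividing it. Put $E_t=W_t-W_{t^-}$ and $l=\lfloor\log_2T\rfloor+2$.

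The matrix $W_t$ is the sum of $W_0$ and at most $l-1$ matrices $E_s$ with $s\le t$. By the Cauchy–Schwarz inequality,
$$O_t\preceq H_t:=l\Big(\tau I+\sum_{s\le t}E_s^2\Big).$$
Thus $H_t$ is known at stage $t$, increases in the semidefinite order, and satisfies $(Z+H_t)_{[t]}\succeq0$. The intervals $(s^-,s]$ of any one length are disjoint, so (8) gives
$$\operatorname{tr}H_T\le lN\tau+l^2\delta_T.\tag{10}$$

**Vectors.** We maintain working vectors with Gram matrix $(Z+H_t)_{[t]}$. At stage $t$, first append to the old vectors components in new coordinates, with Gram matrix $(H_t-H_{t-1})_{[t-1]}$. Then add vectors for the indices of stage $t$. This is possible without moving the others, because $(Z+H_t)_{[t]}\succeq0$. Output these new vectors as $v_u$. In total $2NT$ coordinates suffice.

Let $\tilde v_u$ be the final working vectors. Then
$$\sum_u\|\tilde v_u-v_u\|^2=\sum_u(H_T-H_{t(u)})_{uu}\le\operatorname{tr}H_T .$$
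The $\tilde v_u$ are the columns of $U(Z+H_T)^{1/2}$ for some isometry $U$. Let $v^*_u$ be the columns of $UX^{1/2}$. The Powers–Størmer inequality $\|A^{1/2}-A'^{1/2}\|_2^2\le\|A-A'\|_1$ gives
$$\sum_u\|\tilde v_u-v^*_u\|^2\le\|X-Z\|_1+\operatorname{tr}H_T .$$
Combining these bounds with (9) and (10) proves the lemma. ∎

## Appendix D. Proof of Lemma 4

Here $q$ is the largest number of arguments in $\mathcal F$, and we may assume $\varepsilon<1$. Put $\theta=\varepsilon/(4\alpha+2)$. We will choose $\eta$ small in terms of $\theta,q,d$.

Let $G$ have $k$ rows and independent $N(0,1/k)$ entries. Take $k$ so large that, on any fixed subspace of dimension at most $qd$, the map $G$ is within $\eta$ of an isometry with probability at least $1-\theta$.

**The rules.** Let $\mathcal C$ be the compact set of pairs $(p,(c_a)_{a\in D})$ in which $p$ is a distribution on $D$, $c_a\in\mathbb R^k$ and
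$$\langle c_a,c_{a'}\rangle=p_a\mathbf 1[a=a']-p_ap_{a'} .$$
Let $\mathcal N\subset\mathcal C$ be a finite $\eta$-net.

To *snap* a point $z$ of the ambient space, put $s_{z'}=(3\eta-\|z-z'\|)^+$ and move to $z'\in\mathcal N$ with probability $s_{z'}/\max\{\eta,\sum_{z''}s_{z''}\}$. Any remaining probability goes to a fixed net point. This distribution is Lipschitz in $z$. If $z$ is within $\eta$ of $\mathcal C$, snapping moves it by at most $3\eta$.

Let $\rho$ assign a distribution on $D$ to each net point. Rule $\rho$ draws one matrix $G$. For each variable $i$ it forms
$$p_{ia}=\langle b_0,b_{ia}\rangle,\qquad z_i=\big(p_{ia},\ G(b_{ia}-p_{ia}b_0)\big)_{a\in D},$$
snaps $z_i$ to $z_i'$, and draws $x_i$ from $\rho(z'_i)$, independently across variables. For feasible $(b^*,\mu)$, the expected cost $V(\rho;\varphi,\mu)$ depends on the vectors only through $\mu$. It is continuous in $\rho$.

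**A finite mixture of blocks.** Let $(\varphi,\mu)$ be random with finite support. We claim that some $\rho$ satisfies
$$\mathbb EV(\rho;\varphi,\mu)\le\alpha\,\mathbb E\,\mathbb E_\mu\varphi+\beta+\varepsilon.\tag{11}$$

Build a deterministic instance on the variables $\mathcal N\times[r]$, where $r\ge q^2/\theta$. Draw $(\varphi,\mu)$, $G$ and the points $z_i'$. Draw distinct indices $j_i\in[r]$ uniformly, and place $\varphi$ on the variables $(z'_i,j_i)$. Discard the draw unless $G$ is within $\eta$ of an isometry on the span of the vectors $b^*_{ia}-p_{ia}b^*_0$. The weight of a block is its probability of being placed and kept.

Take an optimal assignment, and let $\rho(z)$ be the empirical distribution of its values on $\{z\}\times[r]$. Discarded draws and repeated indices each affect the expected cost by at most $\theta$. Hence
$$\mathbb EV(\rho;\varphi,\mu)\le\mathrm{opt}+2\theta.\tag{12}$$

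We next bound the SDP value of this instance. For $z=(p,c)\in\mathcal N$, the vectors $\tilde b_{za}=(p_a,c_a)$ are orthogonal and sum to $\tilde b_0=(1,0)$. In a kept draw, define
$$e_i(a)=\langle\tilde b_{z_i'a},\tilde b_0\rangle-\mu(y_i=a),\qquad e_{ij}(a,a')=\langle\tilde b_{z_i'a},\tilde b_{z_j'a'}\rangle-\mu(y_i=a,y_j=a').$$
These errors are $O(\eta)$. The marginals of $e_{ij}$ are $e_i$ and $e_j$, and each $e_i$ sums to zero. Extend them uniformly over the other coordinates of the scope, and set
$$\sigma=\sum_{i<j}e_{ij}-(|S(\varphi)|-2)\sum_ie_i .$$
This signed measure has marginals $e_i$ and $e_{ij}$. Choose $\eta$ so that its total absolute mass is at most $\theta d^{-q}$. Then
$$\mu'=(1-\theta)(\mu+\sigma)+\theta\cdot\text{uniform}$$
is a distribution, and $\mathbb E_{\mu'}\varphi\le\mathbb E_\mu\varphi+3\theta$.

Let $Y_{zj}$ be independent and uniform on $D$. Regarding random variables as vectors in $L^2$, use
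$$b_{(z,j),a}=\sqrt{1-\theta}\,\tilde b_{za}\oplus\sqrt\theta\,\mathbf 1[Y_{zj}=a],\qquad b_0=\sqrt{1-\theta}\,\tilde b_0\oplus\sqrt\theta .$$
These vectors match $\mu'$ in every kept draw. Averaging $\mu'$ over the draws that give the same block yields a feasible SDP solution. So $\mathrm{sdp}\le\mathbb E\,\mathbb E_\mu\varphi+4\theta$, and the guarantee with (12) proves (11).

**All blocks at once.** By (11) and the minimax theorem, for any finite set of pairs $(\varphi,\mu)$ some distribution on $\rho$ satisfies
$$\mathbb E_\rho V(\rho;\varphi,\mu)\le\alpha\mathbb E_\mu\varphi+\beta+\varepsilon$$
for each of them. The distributions on $\rho$ form a weakly compact set, so one of them satisfies this for all pairs. It defines our rule.

Finally, let $b$ be arbitrary. If $e_\varphi\le1$, then $\mathbb E\|z_i(b)-z_i(b^*)\|\le Ce_\varphi$ for $i\in S(\varphi)$. Since snapping is Lipschitz, the expected cost changes by at most $C_1e_\varphi$. If $e_\varphi>1$, the inequality holds as soon as $C_1\ge1+\alpha$. ∎

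## Appendix E. Proof of Lemma 5

An instance with finitely many scenarios has a deterministic equivalent over the same family. Improving maps therefore preserve optimality of policies, and restricting to the core of Fact 1 does not change $\nu$. We work in this core, and rename its values $a,b$ as $0,1$.

**Boolean functions.** Let $g$ be the function given by Fact 1, shifted to have minimum zero. The expressible function $\omega(x)=\min_yg(x,y)$ vanishes exactly on $\{0,1\}$. Adding a large multiple of it confines an auxiliary variable to $\{0,1\}$.

On binary arguments, $g(x,y)=A(1-x)(1-y)+A'xy$ with $A,A'>0$. Fixing $y$ expresses $x$ and $-x$, and hence also $xy$. Moreover,
$$w(1-x)=\min_{v\in\{0,1\}}\{wv+(1-x)(1-v)\},\qquad -\mathbf 1[x=s]=\min_{w\in\{0,1\}}\Big\{-w+\sum_jw\,\mathbf 1[x_j\ne s_j]\Big\},$$
where $x$ and $s$ are bit strings in the second identity.

Every Boolean function $\chi$ is a constant plus a nonnegative combination of the functions $-\mathbf 1[x=s]$. So $\chi$ agrees on binary arguments with an expressible function. Add a large multiple of $\sum_j\omega(x_j)$, so that replacing all nonbinary arguments by zero never increases this function.

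There are finitely many $\chi$ on at most $q_0$ bits. Replace each block of $J$ by its expression, with private auxiliary variables in the last stage. The optimal value is then $\nu(J)$ plus the mean of a known bounded offset.

**Removing constants.** This step follows Huber et al. (2014). For each non-improving map $\phi$, take a deterministic instance with an optimal solution $s$ such that $\phi\circ s$ is not optimal. Merge the variables with $s$-value $a$ into one variable $z_a$. Let $\Theta$ be the sum of these instances. The assignment $z_a=a$ minimizes $\Theta$, and every minimizer is an improving map $a\mapsto z_a$.

Replace each constant $a$ by a first-stage variable $z_a$, and add a large constant multiple of $\Theta$ in every scenario. An optimal policy must then minimize $\Theta$. So $a\mapsto z_a$ is improving and, in a core, is a permutation. Applying this permutation repeatedly to the policy gives an optimal policy with $z_a=a$.

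Scale by a constant $\kappa$ so that the weights sum to at most one. We obtain $\nu(I)=\kappa\nu(J)+\mathbb Eb$, with $O(m)$ variables.

**A two-stage gap.** Apply these two steps to the instance with three first-stage bits, in which a uniformly random pair is revealed and costs one if its bits are equal. Then $\nu(I)=\kappa/3+\mathbb Eb$.

In each scenario, choose the bits uniformly subject to the revealed pair being different. Set $z_a=a$ and optimize the auxiliary variables. The cost is $b(\xi)$. The first-stage marginals do not depend on the scenario, so every NA penalty has mean zero. Hence $\nu^{\rm NA}\le\mathbb Eb<\nu(I)$.

**Balance.** As in Trevisan (2001), replace a variable of load $\ell$ by $1+\lfloor n'\ell\rfloor$ copies at the same stage. Replace each block by its average over independent uniform choices of copies. The optimal value is unchanged: one may give all copies the same value, and conversely one may follow a random copy of each variable.

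Before the last stage we use deterministic upper bounds in place of the loads. By the hypothesis on $J$, these can be chosen with total $O(1)$, including the variables $z_a$. In the last stage we use the actual loads, which also total $O(1)$, and draw the copies from a common pool.

The result has $O(m+n')$ variables, each of load at most $1/n'$. Take $n'$ to be a small constant multiple of $n$, and add unused variables to reach exactly $n$. ∎
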